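# Majorants of Haar coefficients in $L_\infty$, BMO, and $L_1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

How small can the norm of a function be if the moduli of its Haar coefficients dominate a given sequence? This infimum is the optimal lower comparison function in Oswald's analysis of the greedy algorithm. We determine it, up to absolute constants, in $L_\infty$, $C[0,1]$, BMO, and $L_1$. In complex $L_\infty$ it lies between the Carleson norm and $\sqrt2$ times this norm, and $\sqrt2$ is best possible. In real $L_\infty$ the Carleson condition is insufficient, and the answer is given by a nonlinear recursion. In $L_1$ we obtain a variational formula and show that the triangle inequality for $M$ summands holds with a factor of exact order $\sqrt{\log M}$. The complex $L_\infty$ result, without the sharp constant, and its failure for real scalars extend to real, compactly supported, Hölder continuous orthonormal wavelets on the line.

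## 1 Introduction

Let $Q=[0,1)$, let $\mathcal D_n$ be the set of dyadic subintervals of $Q$ of level $n$, i.e., of length $2^{-n}$, and let $\mathcal D=\bigcup_{n\ge0}\mathcal D_n$. The left and right halves of $I$ are $I_+$ and $I_-$, and $h_I=\chi_{I_+}-\chi_{I_-}$. The Haar system $H$ consists of $\chi_Q$ and the $h_I$. For $g\in L_1$ we write $g_I$ for the mean over $I$, and $E_ng=\sum_{I\in\mathcal D_n}g_I\chi_I$. The coefficient $\hat g_I$ of $h_I$ is determined by
$$g_{I_\pm}=g_I\pm\hat g_I .$$
Scalars are taken from $\mathbb K=\mathbb R$ or $\mathbb C$. Inequalities between sequences hold entrywise.

Let $a=(a_I)_{I\in\mathcal D}$ be nonnegative. We call $g$ a *majorant* of $a$ if $|\hat g|\ge a$, and for a function space $X$ we put
$$N_X(a):=\inf\{\|g\|_X:\ g\in X,\ |\hat g|\ge a\}\in[0,\infty].\tag{1}$$
For the $\mathbb K$-valued spaces $L_\infty$, $C[0,1]$, $L_1$ we write $N^{\mathbb K}_\infty$, $N_C^{\mathbb K}$, $N_1^{\mathbb K}$. The sequences $b$ with $N_X(|b|)<\infty$ form the *solid hull* of $X$. The *Carleson norm* is
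$$\|a\|_*:=\sup_IB_I^{1/2},\qquad B_I:=\frac1{|I|}\sum_{J\subset I}|a_J|^2|J| .\tag{2}$$

Oswald [15] described the worst case error of the greedy algorithm for a biorthogonal system $\Phi$ through two envelopes of the norm. The lower one, $\|f\|_{X,\Phi;1}$, is the infimum of $\|g\|_X$ over all $g$ whose coefficients dominate those of $f$ in modulus. It is the largest monotone comparison function below the norm. In the spaces considered here, adding a suitable constant to $g$ shows that
$$\max\big(|f_Q|,N_X(|\hat f|)\big)\le\|f\|_{X,H;1}\le|f_Q|+N_X(|\hat f|).$$
It is pointed out in [15] that the lower envelope need not satisfy the triangle inequality. For the Haar system in $L_1$, $L_\infty$, and BMO it is replaced there by simple minorants such as $\sup_I|\hat f_I|$. We ask what the envelope is in these spaces, and how far it is from a norm.

For the trigonometric system, this is a classical question. De Leeuw, Kahane, and Katznelson [9] proved that every square summable sequence is dominated by the Fourier coefficients of a continuous function. There are versions for the disc algebra (Kislyakov [8]), for matrices (Lust-Piquard [10]), and for smoothness classes (Saucedo and Tikhonov [16]). Nazarov [13] obtained bounded majorants for all orthonormal systems whose $L_1$-norms are bounded below. As Esser, Jaffard, and Vedel [5] note, this hypothesis excludes wavelets.

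For the Haar system, Bessel's inequality gives $\|a\|_*\le N_\infty^{\mathbb K}(a)$. By Khinchin's inequality and $H_1$–BMO duality, no monotone *norm* gives an essentially better bound on polynomials. This says nothing about the existence of a majorant, since (1) is not a convex problem. The case where $a_I$ depends only on the level of $I$ is classical (Remark 1). Bochkarev [2] studied a different question, namely lower bounds that the Haar coefficients of continuous functions are forced to obey. We know of no earlier description of the solid hulls considered below.

Section 2 contains two reductions. One of them shows that $N_C^{\mathbb K}(a)=N_\infty^{\mathbb K}(a)$ whenever an obvious necessary condition holds. In Section 3 we prove
$$\|a\|_*\le N_\infty^{\mathbb C}(a)\le\sqrt2\,\|a\|_* ,\qquad D(a)\le N^{\mathbb R}_\infty(a)\le2D(a),\tag{3}$$
where the first pair of constants is sharp and $D(a)$ is defined by the recursion (8). The two answers differ: the solid hull of real $L_\infty$ is not even a linear space. In BMO the answer is $\|a\|_*$ for both fields, and choosing signs suffices. In $L_1$ we prove, for both fields,
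$$N_1^{\mathbb K}(a)\asymp\Gamma(a):=\inf_{w\in L_1,\ w>0}\Big(\|w\|_1+\sum_{I\in\mathcal D}|I|\,\frac{(a_I-|\hat w_I|)_+^2}{w_I}\Big).\tag{4}$$
It follows that $N_1^{\mathbb K}$ is a quasi-norm whose triangle constant for $M\ge2$ summands is of exact order $\sqrt{\log M}$.

Section 4 gives the analogue of the theorem of [9] for compactly supported Hölder continuous wavelets, with the Carleson norm in place of the $\ell_2$-norm. Again it holds for complex functions and fails for real ones.

## 2 General reductions

The first reduction is the iteration of [9] (see also [8]), written for a general sequence space. It is used in Section 4. A normed sequence space $Y$ is *solid* if $y\in Y$ and $|y'|\le|y|$ imply $y'\in Y$ and $\|y'\|\le\|y\|$.

**Lemma 1** *Let $c$ be a bounded linear map from a Banach space $X$ to a solid space $Y$, and let $A\ge1$. Suppose that for every $b\ge0$ in $Y$ and every $\lambda\ge2$ there is $g\in X$ with*
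$$\|g\|_X\le\lambda\|b\|_Y,\qquad\big\||c(g)|-b\big\|_Y\le A\lambda^{-1}\|b\|_Y .\tag{5}$$
*Then for every $a\ge0$ in $Y$ there is $G\in X$ with $|c(G)|\ge a$ and $\|G\|_X\le2^{11}A\|a\|_Y$.*

**Proof.** Let $\|a\|_Y=1$, $G_0=0$, and $t_k=1+2^{-k}$. Given $G_k$, put $\delta_k=\|(t_ka-|c(G_k)|)_+\|_Y$, so that $\delta_0=2$. Let $S$ be the set of indices where $|c(G_k)|<t_{k+1}a$, and let $b=4a\chi_S$. Then $\|b\|_Y\le2^{k+3}\delta_k$.

Take $g$ from (5) with $\lambda=2^{k+6}A$. Put $G_{k+1}=G_k+g$ and $\rho=\big||c(g)|-b\big|$. On $S$ we have $|c(G_{k+1})|\ge4a-\rho-2a$, and off $S$ we have $|c(G_{k+1})|\ge t_{k+1}a-\rho$. Hence $\delta_{k+1}\le\|\rho\|_Y\le\delta_k/8$, and
$$\|G_{k+1}-G_k\|_X\le2^{2k+9}A\delta_k\le2^{10-k}A .$$
The limit of the $G_k$ has the required properties. ∎

The second reduction passes from bounded to continuous majorants. Let $a|_I$ be obtained from $a$ by setting $a_J=0$ for $J\not\subset I$, and let
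$$\omega_n(a):=\max_{I\in\mathcal D_n}N_\infty^{\mathbb K}(a|_I).$$

**Theorem 2** *A sequence $a\ge0$ has a $\mathbb K$-valued majorant in $C[0,1]$ if and only if $\omega_n(a)\to0$. In this case $N_C^{\mathbb K}(a)=N_\infty^{\mathbb K}(a)$.*

**Proof.** Write $N=N_\infty^{\mathbb K}$. If $g$ is a majorant of $a$, then $(g-g_I)\chi_I$ is a majorant of $a|_I$. This proves necessity. For sufficiency we need three facts about nonnegative sequences. Call a dyadic $J\subset I$ a *boundary interval* of $I$ if it shares an endpoint with $I$.

(a) *If $\omega_n(b)<\varepsilon$, there is $g$ with $E_ng=0$, $\|g\|_\infty\le2\varepsilon$, and $|\hat g|\ge b$ on all levels $\ge n$.* On each $I\in\mathcal D_n$, take a majorant of $b|_I$ and subtract its mean over $I$.

(b) $N(b+b')\le N(b)+\|\sum_Jb'_J\chi_J\|_\infty$. To a majorant $g$ of $b$, add $\sum_J\theta_Jb'_Jh_J$, where $|\theta_J|=1$ and $\hat g_J=\theta_J|\hat g_J|$.

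(c) *If $b=b|_I$ and $s$ is supported on the boundary intervals of $I$, then $N(b+s)\le4(N(b)+\sup s)$.* Let $g$ be a bounded majorant of $b$, and put $A=\|g\|_\infty+\sup s\ge\sup(b+s)$. Let $L_j,R_j$ be the two boundary intervals of length $2^{-j}|I|$, $j\ge1$. Let $W$ run over the maximal dyadic subintervals of $I$ which are not boundary intervals. Then
$$A\Big(h_I+\sum_{j\ge1}(-1)^j(h_{L_j}+h_{R_j})\Big)+\sum_W(g-g_W)\chi_W$$
is a majorant of $b+s$, and each of its two parts is bounded by $2A$.

For $0<\eta\le1/2$ define on $[0,1]$
$$\phi(x)=\gamma\,\big(1+\eta\ln(2\min(x,1-x))\big)_+ ,$$
where $\gamma$ is chosen so that $\int\phi=1$. Then $\gamma\le(1-\eta)^{-1}\le2$. The function $\phi$ is Lipschitz, vanishes near $0$ and $1$, and satisfies $|\phi'(x)|\le2\eta/\min(x,1-x)$. We have $\hat\phi_Q=0$, and for a boundary interval $J$ of $Q$ of length $l\le1/2$,
$$|\hat\phi_J|\le\frac{2\eta}l\int_0^{l/2}\ln\Big(1+\frac l{2x}\Big)dx\le2\eta .$$
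If $J$ lies in a maximal non-boundary interval $W$, then
$$|\hat\phi_J|\le\tfrac14|J|\sup_W|\phi'|\le\frac{\eta|J|}{2|W|}.$$
So the sum of $|\hat\phi_J|\chi_J$ over the non-boundary intervals is at most $\eta$. Let $\phi_I$ be the affine copy of $\phi$ on $I$, extended by zero.

Assume $\omega_n(a)\to0$. Let $G+g$ be a majorant of $a$, with $G$ Lipschitz and $g$ bounded, and let $\varepsilon>0$. We construct another such majorant $G'+g'$ with
$$\|G'-G\|_\infty\le\|g\|_\infty+\varepsilon,\qquad\|g'\|_\infty\le\varepsilon.\tag{6}$$
Put $G'=G+\sum_{I\in\mathcal D_n}g_I\phi_I$. Since $E_nG'=E_n(G+g)$, we have $|\hat G'|\ge a$ on the levels $<n$. By (b), (c), and the estimates for $\hat\phi$,
$$\omega_n(a+|\hat G'|)\le4\omega_n(a)+9\eta\|g\|_\infty+2^{-n}\operatorname{Lip}G .$$
For large $n$ and small $\eta$, the right side is less than $\varepsilon/2$ and the first inequality in (6) holds. Applying (a) to $a+|\hat G'|$ yields $g'$.

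A bounded majorant $g_0$ of $a$ exists: apply (a) for some large $n$ and add a Haar polynomial for the levels $<n$. Start from $G_0=0$ and any such $g_0$, and apply (6) with $\varepsilon/2,\varepsilon/4,\dots$. The majorants $G_k+g_k$ converge uniformly to a continuous majorant of norm at most $\|g_0\|_\infty+2\varepsilon$. ∎

## 3 Majorants for the Haar system

We usually construct a function by prescribing its means, from coarse to fine levels. Numbers $g_I$ with $2g_I=g_{I_+}+g_{I_-}$ are the means of a bounded function if they are bounded. They are the means of an integrable function if the step functions $g_n=\sum_{I\in\mathcal D_n}g_I\chi_I$ are uniformly integrable. When $I$ is fixed, the subscripts $I_\pm$ are shortened to $\pm$.

We begin with complex $L_\infty$. Keeping a function on a circle by nearly tangential steps is an idea used by Uchiyama [17]; compare also the reduction of Hilbert space valued martingales to the plane in [7]. Here we prescribe the modulus of every mean in advance.

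**Theorem 3** *For every $a\ge0$,*
$$\|a\|_*\le N_\infty^{\mathbb C}(a)\le\sqrt2\,\|a\|_*,\tag{7}$$
*and both constants are best possible. If $\|a\|_*<\infty$, there is a majorant with $|g|=\sqrt2\|a\|_*$ a.e. A continuous complex majorant exists if and only if $\max_{I\in\mathcal D_n}B_I\to0$.*

**Proof.** The first inequality is Bessel's inequality on each $I$. It is an equality if $a$ has only one nonzero entry.

For the second, normalize $\|a\|_*^2=1/2$ and put $r_I=1-B_I\in[1/2,1]$. By (2),
$$\tfrac12(r_++r_-)=r_I+a_I^2 .$$
We construct means with $|g_I|=r_I$, starting from $g_Q=r_Q$. Suppose $g_I$ is given. Since $|r_+-r_-|\le2r_I\le r_++r_-$, there are $g_\pm\in\mathbb C$ with $|g_\pm|=r_\pm$ and $g_++g_-=2g_I$. The parallelogram law gives
$$|\hat g_I|^2=\frac{r_+^2+r_-^2}2-r_I^2\ge(r_I+a_I^2)^2-r_I^2\ge2r_Ia_I^2\ge a_I^2 .$$
We obtain a majorant with $|g|\le1$. As $\|E_ng\|_1=1-\sum_{|J|\le2^{-n}}a_J^2|J|\to1$, we have $|g|=1$ a.e.

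To see that $\sqrt2$ is sharp, let $\delta=2^{-s}$, $s\ge1$, and $\mathcal G_0=\{Q\}$. To form $\mathcal G_{k+1}$, cut both halves of each $I\in\mathcal G_k$ into $2^s$ equal pieces, and discard one piece from each half. Put $a_I^2=\delta/2+2\delta^2$ on $\bigcup_k\mathcal G_k$, and $a_I=0$ elsewhere. Summing the geometric series with ratio $1-\delta$ gives $\|a\|_*^2=1/2+2\delta$.

Suppose that $a$ has a majorant with $|g|\le1$, and let $\rho_k=\max_{I\in\mathcal G_k}|g_I|$. For $I\in\mathcal G_k$,
$$|g_I|^2+a_I^2\le\frac{|g_+|^2+|g_-|^2}2\le\big(\rho_{k+1}+\delta(1-\rho_{k+1})\big)^2\le\rho_{k+1}^2+\frac\delta2+\delta^2 .$$
Thus $\rho_{k+1}^2\ge\rho_k^2+\delta^2$ for all $k$, which contradicts $\rho_k\le1$. Hence $N_\infty^{\mathbb C}(a)\ge1$, and we let $s\to\infty$.

The last assertion follows from Theorem 2 and (7), since $\|a|_I\|_*^2=\sup_{J\subset I}B_J$. ∎

For real scalars, consider the recursion
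$$d_I=\max\Big\{\frac{d_++d_-}2,\ \ a_I+\min(d_+,d_-)\Big\}.\tag{8}$$
Let $d^{(n)}$ vanish on the levels $\ge n$ and satisfy (8) on the levels $<n$. These sequences increase with $n$. We put
$$d_I:=\lim_nd_I^{(n)},\qquad D(a):=\sup_Id_I .$$
If $D(a)<\infty$, the limit satisfies (8). For finitely supported $a$, one pass through the tree computes $D(a)$. One may view $d_I$ as the value of a game started at $I$: at each interval $J$, the player either lets a fair coin choose the next half, or collects $a_J$ and lets an opponent choose.

**Theorem 4** *For every $a\ge0$,*
$$D(a)\le N_\infty^{\mathbb R}(a)\le2D(a).\tag{9}$$
*A continuous real majorant exists if and only if $\max_{I\in\mathcal D_n}d_I\to0$.*

**Proof.** If $w\ge0$ is a majorant of $a$, then
$$w_I=\tfrac12(w_++w_-)=|\hat w_I|+\min(w_+,w_-).$$
Induction from level $n$ to level $0$ gives $w_I\ge d_I^{(n)}$, so $w_I\ge d_I$. For a real bounded majorant $g$, apply this to $w=\|g\|_\infty\pm g$. We get $d_I\le\|g\|_\infty-|g_I|$, and the first inequality follows.

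Now let $D=D(a)<\infty$. We construct means with
$$|g_I|\le2D-d_I,\tag{10}$$
starting from $g_Q=0$. Let $g_I$ be given. By symmetry we may assume $g_I\ge0$. Label the halves of $I$ as $I',I''$ so that $d_{I'}\le d_{I''}$, and put
$$t=d_I-d_{I'}=\max\{a_I,\ (d_{I''}-d_{I'})/2\}\le D,\qquad g_{I'}=g_I+t,\quad g_{I''}=g_I-t .$$
Then $|\hat g_I|=t\ge a_I$ and $0\le g_{I'}\le2D-d_{I'}$. Moreover,
$$-(2D-d_{I''})\le-D\le g_{I''}\le2D-d_{I'}-2t\le2D-d_{I''} .$$
So (10) persists, and (9) is proved. The last assertion follows from Theorem 2, since $D(a|_I)=\sup_{J\subset I}d_J$. ∎

**Remark 1.** If $a_I=t_n$ for $I\in\mathcal D_n$, then
$$N_\infty^{\mathbb R}(a)=D(a)=\sum_nt_n,\qquad\|a\|_*=\Big(\sum_nt_n^2\Big)^{1/2}.\tag{11}$$
In this special case the gap between the two fields is classical. For real $g$ one follows the branch along which the means increase. For complex $g$ one takes the Riesz product $\prod_n(1+it_n\sum_{I\in\mathcal D_n}h_I)$. The same gap between $\ell_1$ and $\ell_2$ occurs in Ball's complex plank theorem [1].

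**Corollary 5** *(i) Every $a\ge0$ with $\|a\|_*<\infty$ satisfies $a\le|\hat u|+|\hat v|$ for two real functions bounded by $\sqrt2\|a\|_*$. There are real $u,v\in C[0,1]$ such that $|\hat u|$ and $|\hat v|$ have no common real bounded majorant.*

*(ii) If $a$ has at most $m$ nonzero entries, then $N_\infty^{\mathbb R}(a)\le2\sqrt{\log_2(m+1)}\,\|a\|_*$. The order in $m$ is sharp.*

**Proof.** (i) Take the real and imaginary parts of the majorant from Theorem 3. For $t_n=1/(n+1)$ in Remark 1, a continuous complex majorant $u+iv$ exists. If $g$ were a real bounded majorant of both $|\hat u|$ and $|\hat v|$, then $2g$ would be a majorant of $a$, contrary to (11).

(ii) Let $m_I$ be the number of $J\subset I$ with $a_J\neq0$, and let $\kappa_I|I|$ be the sum of their lengths. We claim that $\kappa_I\le\log_2(1+m_I)$, and argue from fine to coarse levels. The induction step is clear if $a_I=0$. Otherwise concavity gives
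$$\kappa_I\le1+\log_2\big(1+(m_I-1)/2\big)=\log_2(1+m_I).$$
By (8) and the Cauchy–Schwarz inequality,
$$d_I\le|I|^{-1}\sum_{J\subset I}a_J|J|\le(\kappa_IB_I)^{1/2}.$$
Now use (9). For sharpness, take $t_0=\dots=t_{n-1}=1$ and all other $t_k=0$ in (11), so that $m=2^n-1$. ∎

Next we consider BMO, normed as in [15] by
$$\|g\|_{BMO}=|g_Q|+\sup_\Delta\frac1{|\Delta|}\int_\Delta|g-g_\Delta| ,$$
where $\Delta$ runs over all subintervals of $Q$. The John–Nirenberg and Bessel inequalities give $\|\hat g\|_*\le C\|g\|_{BMO}$. As is well known, what distinguishes BMO from its dyadic version is the control of means over adjacent intervals; see, e.g., [6].

**Theorem 6** *If $a\ge0$ and $\|a\|_*<\infty$, there are signs $\epsilon_I=\pm1$ such that*
$$\Big\|\sum_I\epsilon_Ia_Ih_I\Big\|_{BMO}\le5\|a\|_* .$$
*Hence $N_{BMO}(a)\asymp\|a\|_*$ for real and for complex scalars.*

**Proof.** Let $\|a\|_*=1$, so that $a_I\le1$. For $P\in\mathcal D$ and $j\ge1$, let $L_j(P)$ and $R_j(P)$ be the dyadic intervals of length $2^{-j}|P|$ immediately to the left and to the right of the midpoint of $P$. For $j\ge2$, $L_j(P)$ is the right half of its parent and $R_j(P)$ is the left half of its parent. Therefore no interval belongs to two of the chains
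$$(L_j(P))_{j\ge2},\qquad(R_j(P))_{j\ge2},\qquad P\in\mathcal D .$$
Along each chain, choose the signs successively so that the partial sums of $\epsilon_Ia_I$ stay in $[-1,1]$. Choose the remaining signs arbitrarily, and let $g\in L_2$ be the sum of the series. Then
$$|g_{L_j}-g_P|=\Big|\hat g_P-\sum_{1\le k<j}\hat g_{L_k}\Big|\le3,$$
and likewise $|g_{R_j}-g_P|\le3$.

Any two adjacent dyadic intervals of equal length form a pair $L_j(P),R_j(P)$. Hence every $\Delta$ is covered by such a pair with $|L_j|\le2|\Delta|$. Since $\int_I|g-g_I|^2\le|I|$ for $I\in\mathcal D$,
$$\frac1{|\Delta|}\int_\Delta|g-g_\Delta|\le\Big(\frac1{|\Delta|}\int_\Delta|g-g_P|^2\Big)^{1/2}\le3+\Big(\frac{2|L_j|}{|\Delta|}\Big)^{1/2}\le5 .\qquad∎$$

**Remark 2.** In [15], $L_\infty$ and BMO stand for the closures of the Haar polynomials, and our answers apply to these spaces as well. If $f$ lies in the uniform closure, then $\omega_n(|\hat f|)\to0$, so Theorem 2 shows that the infimum is unchanged. If $f$ lies in the BMO closure, cut $|\hat f|$ into finite blocks of levels whose Carleson norms sum to at most $2\|\hat f\|_*$, and apply Theorem 6 to each block.

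Thus BMO and dyadic BMO have equivalent lower envelopes. The gap between their greedy error factors, $m$ and $\sqrt{\log m}$ by [15, Theorem 9], is due entirely to the upper envelope.

We turn to $L_1$ and the functional $\Gamma$ from (4). The upper estimate uses an auxiliary function, in the manner of Burkholder [4].

**Theorem 7** *For every $a\ge0$,*
$$\tfrac12\Gamma(a)\le N_1^{\mathbb C}(a)\le N_1^{\mathbb R}(a)\le66\,\Gamma(a).\tag{12}$$

**Proof.** For $w>0$ and any family of means $g_I$, put $q_I=g_I/w_I$ and $\xi_I=\hat g_I-q_I\hat w_I$. Then
$$q_\pm=q_I\pm\xi_I/w_\pm .\tag{13}$$

Let $g\in L_1$ be a complex majorant and $w=|g|+\varepsilon$. Then $|q_I|\le1$, so $a_I\le|\hat w_I|+|\xi_I|$. By (13),
$$\frac{w_+|q_+|^2+w_-|q_-|^2}2-w_I|q_I|^2=\frac{|\xi_I|^2}2\Big(\frac1{w_+}+\frac1{w_-}\Big)\ge\frac{|\xi_I|^2}{w_I}.$$
Multiply by $|I|$ and sum over the levels $<n$. The left side telescopes, and $w_I|q_I|^2\le|g_I|$. Hence $\sum_I|I||\xi_I|^2/w_I\le\|g\|_1$, which gives $\Gamma(a)\le2\|g\|_1+\varepsilon$. The middle inequality in (12) is trivial.

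For the last inequality, fix $w$ for which the expression in (4) is finite. Let $e_I=(a_I-|\hat w_I|)_+$, but replace $e_I$ by $0$ whenever $e_I\le w_I<2|\hat w_I|$. After this change $a\le3(|\hat w|+e)$, and each $I$ satisfies $e_I=0$, or $e_I>w_I$, or $w_\pm\ge w_I/2$. In all three cases
$$\min(2e_I^2/w_\pm,\ 22e_I)\le22\,e_I^2/w_I .\tag{14}$$
We shall construct a real majorant $g$ of $|\hat w|+e$.

Let $\Psi(q)=|q|+2(3-|q|)_+^2$. This function is Lipschitz with constant $11$, and $\Psi(q)-2q^2$ is concave on $\mathbb R$. Therefore
$$\Psi(q+t)\le\Psi(q)+\Psi'(q)t+\min(2t^2,22|t|),\qquad q\ne0.\tag{15}$$
Also $\Psi\ge9$ on $[-1,1]$. Put $F_I=w_I\Psi(q_I)\ge|g_I|$. Start with $g_Q=3w_Q$, so that $F_Q=3\|w\|_1$. Given $g_I$, we distinguish two cases.

*Regular step: $|q_I|\ge1$.* Put $\hat g_I=q_I\hat w_I+\sigma e_I$, where $\sigma=\pm1$ and $\sigma q_I\hat w_I\ge0$. Then $|\hat g_I|\ge|\hat w_I|+e_I$. Insert (13) into (15), multiply by $w_\pm$, and average. The linear terms cancel, and (14) gives
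$$\tfrac12(F_++F_-)\le F_I+22e_I^2/w_I .\tag{16}$$

*Jump: $|q_I|<1$.* Put $\hat g_I=7w_I+e_I\ge|\hat w_I|+e_I$. Then $g_+$ and $g_-$ have opposite signs, and $|g_\pm|\ge6w_I\ge3w_\pm$. So $F_\pm=|g_\pm|$. Since $F_I\ge9w_I$,
$$\tfrac12(F_++F_-)=7w_I+e_I\le8w_I+e_I^2/w_I\le F_I-w_I+e_I^2/w_I .\tag{17}$$

Let $\mathcal J$ be the set of intervals where a jump is made. Multiplying (16) and (17) by $|I|$ and summing, we obtain for all $n$
$$\|g_n\|_1+\sum_{I\in\mathcal J,\ |I|>2^{-n}}|I|w_I\le3\|w\|_1+22\sum_I|I|e_I^2/w_I .\tag{18}$$

It remains to check uniform integrability. For $K>0$, let $\Psi_K$ be the even function with $\Psi_K(0)=0$ and $\Psi_K'(q)=\min(1,(q-K)_+)$ for $q\ge0$. It vanishes on $[-K,K]$, satisfies (15), and obeys
$$(|q|-K-1)_+\le\Psi_K(q)\le|q| .$$
Thus the average of $w_\pm\Psi_K(q_\pm)$ exceeds $w_I\Psi_K(q_I)$ by at most $22e_I^2/w_I$ in a regular step, and by at most $8w_I+e_I^2/w_I$ in a jump. These bounds do not depend on $K$, and by (18) they are summable with the weights $|I|$.

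Choose $n_0$ so that the levels $\ge n_0$ contribute less than $\varepsilon$ to this sum. Then choose $K\ge|q_I|$ for all $I$ of level $\le n_0$. It follows that
$$\int\big(|g_n|-(K+1)E_nw\big)_+\le\varepsilon\qquad\text{for all }n .$$
Since the $E_nw$ are uniformly integrable, so are the $g_n$. If $g$ is their limit, then $3g$ is a majorant of $a$, and (18) proves (12). ∎

The next theorem should be compared with Corollary 5(i). The entropy estimate in its proof is the one used by Neyman [14] to bound the variation of martingales of probability vectors.

**Theorem 8** *Let $M\ge2$ and let $f^1,\dots,f^M\in L_1$ be real or complex. Then*
$$N_1^{\mathbb R}\Big(\sum_{\nu=1}^M|\hat f^\nu|\Big)\le528\sqrt{\ln M}\ \sum_{\nu=1}^M\|f^\nu\|_1 .\tag{19}$$
*The order $\sqrt{\ln M}$ is sharp, even for complex majorants. Thus the solid hull of $L_1$ is a linear space, on which $b\mapsto N_1^{\mathbb K}(|b|)$ is a quasi-norm that is not equivalent to a norm.*

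**Proof.** By (12), inequality (19) follows from
$$\Gamma\Big(\sum_\nu a^\nu\Big)\le4\sqrt{\ln M}\,\sum_\nu\Gamma(a^\nu).\tag{20}$$
Take positive $w^\nu\in L_1$ and put
$$e^\nu=(a^\nu-|\hat w^\nu|)_+,\qquad w=\sum_\nu w^\nu,\qquad T=\sum_{\nu,I}|I|\,(e_I^\nu)^2/w_I^\nu .$$
Further, let $p^\nu_I=w_I^\nu/w_I$ and $\zeta_I=\sum_\nu|\hat w^\nu_I-p_I^\nu\hat w_I|$. Since $p_I$ is a probability vector,
$$\sum_\nu a^\nu\le|\hat w|+\zeta+\sum_\nu e^\nu .\tag{21}$$

By (13), $\|p_\pm-p_I\|_{\ell_1}=\zeta_I/w_\pm$. Put $S_I=-\sum_\nu w_I^\nu\ln p_I^\nu$, so that $0\le S_I\le w_I\ln M$. Pinsker's inequality states that $\sum_\nu u^\nu\ln(u^\nu/v^\nu)\ge\frac12\|u-v\|_{\ell_1}^2$ for probability vectors $u,v$. It gives
$$S_I-\frac{S_++S_-}2=\frac12\sum_\pm w_\pm\sum_\nu p_\pm^\nu\ln\frac{p_\pm^\nu}{p_I^\nu}\ge\frac{\zeta_I^2}4\Big(\frac1{w_+}+\frac1{w_-}\Big)\ge\frac{\zeta_I^2}{2w_I}.$$
Hence $\sum_I|I|\zeta_I^2/w_I\le2\|w\|_1\ln M$. By the Cauchy–Schwarz inequality,
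$$\Big(\sum_\nu e_I^\nu\Big)^2\Big/w_I\le\sum_\nu(e_I^\nu)^2/w_I^\nu .$$
Use the weight $tw$ in (4), with $t=2\sqrt{\ln M}\ge1$. By (21),
$$\Gamma\Big(\sum_\nu a^\nu\Big)\le t\|w\|_1+\frac{4\|w\|_1\ln M+2T}t\le4\sqrt{\ln M}\,(\|w\|_1+T).$$
This proves (20).

For sharpness, let $M=2^k$ and let the $f^\nu$ be the characteristic functions of the intervals in $\mathcal D_k$. Then $\sum_\nu\|f^\nu\|_1=1$, while $a=\sum_\nu|\hat f^\nu|$ equals $1$ on the levels $<k$ and $0$ elsewhere.

Let $V_j(x)$ be the average of $|x+\epsilon_1+\dots+\epsilon_j|$ over all choices of signs. It is an even convex function. If $g$ is real and $|\hat g_I|\ge1$, convexity gives
$$\tfrac12\big(V_j(g_+)+V_j(g_-)\big)\ge V_{j+1}(g_I).$$
So every real majorant of $a$ satisfies $\|g\|_1\ge\|E_kg\|_1\ge V_k(g_Q)\ge V_k(0)$, with equality for $g=\sum_Ia_Ih_I$. Therefore
$$N_1^{\mathbb R}(a)=V_k(0)\sim\sqrt{2k/\pi},$$
and $N_1^{\mathbb C}(a)\ge V_k(0)/132$ by (12). A functional equivalent to a norm would satisfy (19) with a constant independent of $M$. ∎

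**Remark 3.** By [15, Lemma 8], $V_k(0)$ is the largest $L_1$-norm of a real polynomial $\sum_{|I|>2^{-k}}c_Ih_I$ with all $|c_I|\le1$. The last argument shows that it is also the smallest norm when all $|c_I|\ge1$.

## 4 Applications to smooth wavelets

Let $\psi$ be a real, compactly supported function on $\mathbb R$ with $\int\psi=0$, Hölder continuous of order $\alpha\in(0,1]$. For $I=[k2^{-j},(k+1)2^{-j})$, $j,k\in\mathbb Z$, put $\psi_I(x)=\psi(2^jx-k)$. Assume that the functions $|I|^{-1/2}\psi_I$ are orthonormal, and let
$$c_I(g)=|I|^{-1}\int g\psi_I .$$

Sequences, and the supremum in (2), are now indexed by all dyadic intervals of $\mathbb R$. Let $Y_0$ be the closure of the finitely supported sequences in $\|\cdot\|_*$. Constants may depend on $\psi$.

Fix $K\ge1$ such that $\psi_I$ is supported in the concentric dilate $KI$. Bessel's inequality for $(g-g_{KI})\chi_{KI}$ and the John–Nirenberg inequality give the standard estimate (see [12])
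$$\|c(g)\|_*\le C\,|g|_{BMO},\tag{22}$$
where $|g|_{BMO}$ is the supremum of the mean oscillations over all bounded intervals.

**Theorem 9** *Let $\psi$ be as above and $a\ge0$.*

*(i) There is a complex $g\in L_\infty(\mathbb R)$ with $|c(g)|\ge a$ if and only if $\|a\|_*<\infty$. There is a complex $g\in C_0(\mathbb R)$ with $|c(g)|\ge a$ if and only if $a\in Y_0$. In both cases the infimum of $\|g\|_\infty$ is comparable to $\|a\|_*$.*

*(ii) Every real $g\in L_\infty(\mathbb R)$ satisfies*
$$\sum_{j\ge0}\ \min_{I\in\mathcal D_j}|c_I(g)|\le C\|g\|_\infty .\tag{23}$$
*Consequently, both statements in (i) fail for real functions.*

The proof of (i) rests on the following lemma, which we prove afterwards. The proof of (ii) adapts the idea behind Bourgain's theorem on radial variation [3]: one averages against a measure that drifts slightly towards larger values of $g$.

**Lemma 10** *Let $b\ge0$ be finitely supported, $\|b\|_*\le\varepsilon\le1$, and $f=\sum_Ib_I\psi_I$. Then*
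$$\big\||c(e^{if}-1)|-b\big\|_*\le C\varepsilon^2 .$$

**Proof of Theorem 9.** (i) By (22), $\|c(g)\|_*\le C\|g\|_\infty$. If $g$ is Lipschitz with compact support, then each level has finitely many nonzero coefficients, of size $O(\min(|I|,|I|^{-1}))$. Summing over the levels shows that $c(g)\in Y_0$. By density, $c$ maps $C_0(\mathbb R)$ into $Y_0$. This proves necessity and the lower bounds.

We verify (5) for $X=C_0(\mathbb R)$ and $Y=Y_0$. Let $b\ge0$ be in $Y_0$ with $\|b\|_*=1$, and let $\lambda\ge2$. Choose a finitely supported $0\le b'\le b$ with $\|b-b'\|_*\le1/\lambda$. Put
$$f=\sum_Ib_I'\psi_I,\qquad g=\tfrac\lambda2\big(e^{2if/\lambda}-1\big).$$
Then $\|g\|_\infty\le\lambda$, and Lemma 10 gives $\||c(g)|-b\|_*\le C/\lambda$. Lemma 1 now proves the assertion for $C_0(\mathbb R)$. If only $\|a\|_*<\infty$ is known, apply this to an exhausting sequence of finite truncations of $a$, and take a weak\* cluster point of the majorants.

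(ii) Choose $s$ so that for every $P\in\mathcal D_j$ there is $I(P)\in\mathcal D_{j+s}$ with $KI(P)\subset P$. Expand $g$ on $P$ in its Haar series. Since $\psi$ has mean zero and is Hölder continuous,
$$|c_{I(P)}(g)|\le C\sum_{J\subset P}|\hat g_J|\,(|J|/|P|)^{1+\alpha}.\tag{24}$$
Let $\tau=1-2^{-\alpha/2}$, and define
$$\mu_Q=1,\qquad\mu_{J_\pm}=\tfrac12\mu_J(1\pm\tau\operatorname{sgn}\hat g_J).$$
On each level the $\mu_J$ sum to $1$, and $\mu_J\ge\mu_P(|J|/|P|)^{1+\alpha/2}$ for $J\subset P$. Summing the identity
$$\mu_{J_+}g_{J_+}+\mu_{J_-}g_{J_-}=\mu_Jg_J+\tau\mu_J|\hat g_J|$$
gives $\tau\sum_J\mu_J|\hat g_J|\le2\|g\|_\infty$. By (24),
$$\sum_{j\ge s}\min_{I\in\mathcal D_j}|c_I(g)|\le\sum_{P\in\mathcal D}\mu_P|c_{I(P)}(g)|\le C\sum_{J\in\mathcal D}\mu_J|\hat g_J|\sum_{P\supset J}\Big(\frac{|J|}{|P|}\Big)^{\alpha/2}\le C\|g\|_\infty .$$
Each of the remaining $s$ terms in (23) is at most $C\|g\|_\infty$.

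Finally, the sequence equal to $1/(j+1)$ on $\mathcal D_j$, $j\ge0$, and to $0$ elsewhere belongs to $Y_0$. By (23) it has no real bounded majorant. ∎

It remains to prove the lemma. We use the telescoping device of paralinearization [11]. Quadratic error estimates of this kind also drive the construction in [17].

**Proof of Lemma 10.** Put
$$u_j=\sum_{|I|=2^{-j}}b_I\psi_I,\qquad f_j=\sum_{l<j}u_l,\qquad\beta_j=\sum_{|I|=2^{-j}}b_I\chi_{2KI},$$
and let $[\,\cdot\,]$ denote the Hölder seminorm of order $\alpha$. Since $b_I\le\varepsilon$ and the intervals $2KI$ of one level have bounded overlap,
$$|u_j|\le C\beta_j\le C'\varepsilon,\qquad[u_j]+[f_j]\le C\varepsilon2^{j\alpha}.\tag{25}$$
Let $|I|=2^{-j}$, let $x_I$ be the midpoint of $I$, and let $x\in KI$. If $|J|>|I|$ and $\psi_J$ is nonzero at $x$ or at $x_I$, then $x\in2KJ$. With $\theta_I=e^{if_j(x_I)}$, this gives
$$|e^{if_j(x)}-\theta_I|\le C\sum_{l<j}2^{(l-j)\alpha}\beta_l(x)\le C'\varepsilon,\qquad x\in KI.\tag{26}$$

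By telescoping,
$$e^{if}-1=\sum_je^{if_j}(e^{iu_j}-1)=i\sum_I\theta_Ib_I\psi_I+\sum_jR_j,$$
where
$$R_j=e^{if_j}(e^{iu_j}-1-iu_j)+i\sum_{|I|=2^{-j}}b_I(e^{if_j}-\theta_I)\psi_I .$$
The function $e^{it}-1-it$ is bounded by $t^2/2$, and its derivative by $|t|$. Thus (25), (26), the product rule for $[\,\cdot\,]$, and $2\beta_j\beta_l\le\beta_j^2+\beta_l^2$ give
$$[R_j]\le C\varepsilon^22^{j\alpha},\qquad|R_j|\le C\sum_{l\le j}2^{(l-j)\alpha}\beta_l^2 .$$

Let $\Delta$ be an interval with $2^{-n-1}<|\Delta|\le2^{-n}$. By the first estimate, $\sum_{j<n}R_j$ oscillates by at most $C\varepsilon^2$ on $\Delta$. By the second,
$$\sum_{j\ge n}\int_\Delta|R_j|\le C\varepsilon^2|\Delta|+C\sum_{l\ge n}\int_\Delta\beta_l^2\le C\varepsilon^2|\Delta|+C'\sum_{\substack{|I|\le2^{-n}\\2KI\cap\Delta\ne\emptyset}}b_I^2|I|\le C''\varepsilon^2|\Delta| .$$
The last step uses that these $I$ lie in a bounded number of dyadic intervals of length $2^{-n}$. Hence $|\sum_jR_j|_{BMO}\le C\varepsilon^2$. Since $|\theta_I|=1$, the lemma follows from (22). ∎

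**Remark 4.** For smooth wavelets and real scalars, (23) is only a necessary condition; we have no counterpart of Theorem 4 there. We also do not know the best constant in the upper estimate (9).
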